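# Gated Weak Learners and Higher Rates of Malicious Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Servedio showed that linear threshold functions with normalized $p$-norm margin $\gamma$ can be learned to error $\epsilon$ in polynomial time at a malicious noise rate of $\Omega(\epsilon\gamma)$. We strengthen this theorem in two ways. First, for the Euclidean norm we tolerate rate $\Omega(\epsilon/d^*)$, where $d^*$ is a parameter of the clean distribution that the learner need not know. It never exceeds $\lceil 1/\gamma\rceil$ or the dimension. For fixed $\epsilon$ it is polynomially smaller than $1/\gamma$ unless roughly $1/\gamma$ orthogonal directions all have nearly the largest variance possible. Second, for every fixed $2\le p<\infty$ and every distribution, we tolerate rate $\Omega(\epsilon\gamma\log(1/\gamma))$ in polynomial time. For $p>2$ we know of no earlier polynomial-time improvement on $\epsilon\gamma$. Both algorithms apply smooth boosting to linear functions multiplied by a nonlinear *gate*.

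## 1 Introduction

In the malicious noise model, each training example is replaced with probability $\eta$ by an arbitrary labeled point. Kearns and Li [11] proved that nontrivial classes cannot be learned to error $\epsilon$ once $\eta\ge\epsilon/(1+\epsilon)$. For linear threshold functions, the known efficient algorithms stop far below this limit.

Suppose that all examples satisfy $\|x\|_p\le R$ and that clean examples satisfy $y(u\cdot x)\ge\xi$. Put $\gamma=\xi/(R\|u\|_q)$, where $q$ is dual to $p$. Servedio [16, Theorem 6] used smooth boosting to tolerate $\eta=\Omega(\epsilon\gamma)$ for all $2\le p\le\infty$. For $p=2$, Long and Servedio [13] raised the rate to $\Omega(\epsilon\gamma\sqrt{\log(1/\gamma)})$, and Birnbaum and Shalev-Shwartz [2] obtained the same gain with a kernel method.

We keep the boosting algorithm of [16] and give two new weak learners for it.

### 1.1 Gates and Malicious Noise

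A one-dimensional example shows where the rate $\gamma$ comes from. Put the clean examples at $x=\gamma$ and a $\gamma/(1+\gamma)$ fraction of dirty examples at $x=-1$, all with label $+1$. The weak learner of [16] computes the average of $yx$, which is zero. Yet the problem is easy: if we discount points far from the origin before averaging, the dirty examples lose their influence.

We therefore use weak hypotheses $g(x)(v\cdot x)$, where $g$ is a bounded function called a gate. The task is to find a good gate in high dimension without knowing the target.

### 1.2 Learning Linear Threshold Functions at Higher Noise Rates

Scale the problem so that $R=\|u\|_q=1$. Section 3 treats $p=2$ and uses the following parameter of the clean distribution $\mathcal D$.

**Definition 1.** An integer $d\ge1$ is *admissible* if there is a subspace $V$ of dimension at most $d$ for which at least one of the following holds:

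- (a) $\mathbf E_{\mathcal D}[(v\cdot x)^2]\le\epsilon d\gamma^2$ for every unit vector $v\perp V$;
- (b) the Euclidean distance from $x$ to $V$ is at most $d\gamma$ with probability 1.

We write $d^*$ for the least admissible integer.

Theorem 2 tolerates noise rate $\Omega(\epsilon/d^*)$ in polynomial time. Taking $V=\{0\}$ in (b) gives $d^*\le\lceil1/\gamma\rceil$, so the theorem makes no extra assumption and contains the Euclidean noise bound of [16]. The improvement can be polynomial. For example, if the coordinates satisfy $|x_j|=O(1/j)$, the rate is $\Omega(\epsilon\gamma^{2/3})$ under every distribution.

Section 4 improves the worst case. For each fixed finite $p\ge2$ and each $\nu>0$, Theorem 4 tolerates rate $\Omega(\epsilon\gamma\log(1/\gamma))$ in polynomial time using $\tilde O(1/(\epsilon\gamma^{2+\nu}))$ examples. Section 5 compares both results with earlier work and identifies the techniques we borrow.

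## 2 Boosting Gated Hypotheses

### 2.1 Preliminaries

Let $B_p$ be the unit $p$-norm ball in $\mathbb R^n$, and let $1/p+1/q=1$. All examples lie in $B_p\times\{-1,1\}$. The target has $\|u\|_q=1$, and every clean example satisfies $y(u\cdot x)\ge\gamma$. The learner knows $\gamma$, the accuracy $\epsilon$ and the confidence parameter $\delta$.

Running times are in the real-number model, with eigendecomposition and sampling from explicit one-dimensional densities as polynomial-time primitives. The notation $\tilde O$ hides logarithmic factors, including those in $1/\delta$.

A *gate* is a function $g:B_p\to[-1,1]$. For a distribution $\mu$ on a finite labeled sample, define
$$z_g=\mathbf E_\mu[g(x)\,y\,x].$$
Choose $v$ with $\|v\|_q=1$ and $v\cdot z_g=\|z_g\|_p$, and let $h_g(x)=g(x)(v\cdot x)$. Hölder's inequality gives the following.

**Observation 1.** *The function $h_g$ maps $B_p$ into $[-1,1]$, and $\mathbf E_\mu[yh_g(x)]=\|z_g\|_p\ge|u\cdot z_g|$.*

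The weak learner of [16] is the case $g\equiv1$.

### 2.2 The Noise Model

We can simulate $m$ calls to the malicious oracle by drawing $m$ independent clean examples and letting the adversary replace each with probability at most $\eta$. If $m\ge3\eta^{-1}\ln(3/\delta)$, then with probability at least $1-\delta/3$ at most $2\eta m$ are replaced. We call the replaced examples *bad* and the others *good*. Our proofs use only the bound on the number of bad examples, so the adversary may also choose their positions after seeing the whole sample.

### 2.3 From Weak to Strong Learning

We use two published results.

**Fact 1** ([16], Lemma 1 and Theorems 1 and 2). *Let $0<\kappa,\rho<1$. On a sample of size $m$, `SmoothBoost` presents only distributions $\mu$ that give each example weight at most $1/(\kappa m)$. Suppose each call returns a $[-1,1]$-valued $h$ with $\mathbf E_\mu[yh(x)]\ge\rho$. Then there are at most $12/(\kappa\rho^2)$ calls, and the average $f$ of the returned hypotheses has $yf(x)>\rho/5$ on all but a $\kappa$ fraction of the sample.*

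For a class $\mathcal H$, let
$$\mathcal R_m(\mathcal H)=\sup_{x^1,\dots,x^m}\ \mathbf E\sup_{h\in\mathcal H}\Big|\frac1m\sum_j s_jh(x^j)\Big|,$$
where the $s_j$ are independent uniform signs.

**Fact 2** (the margin bound of Srebro, Sridharan and Tewari [18]). *Let $\mathcal F$ be a class of $[-1,1]$-valued functions and let $0<\theta\le1$. With probability at least $1-\delta$ over $m$ independent examples, every $f\in\mathcal F$ satisfies*
$$\Pr[yf(x)\le0]\le2\,\widehat{\mathrm{err}}_\theta(f)+O\left(\frac{\mathcal R_m(\mathcal F)^2\log^3m}{\theta^2}+\frac{\log(\log(4/\theta)/\delta)}{m}\right),$$
*where $\widehat{\mathrm{err}}_\theta(f)$ is the fraction of the sample with $yf(x)<\theta$.*

We always take $\kappa=\epsilon/8$. Every distribution presented by `SmoothBoost` then satisfies
$$\mu(\text{bad})\le16\eta/\epsilon.\tag{1}$$

**Lemma 1.** *Let $\eta\le\epsilon/16$. Let $\mathcal H$ be a class of $[-1,1]$-valued functions, independent of the sample, with $\mathcal R_m(\mathcal H)\le L/\sqrt m$ for some $L\ge1$. A sample size $m=\tilde O(L^2/(\epsilon\rho^2))$ suffices for the following to hold with probability at least $1-\delta/3$. If at most $2\eta m$ examples are bad and every call returns some $h\in\mathcal H$ with $\mathbf E_\mu[yh(x)]\ge\rho$, then $\mathrm{sign}(f)$ has error at most $\epsilon$ under $\mathcal D$.*

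*Proof.* Consider the clean sample before any replacement. By Fact 1, $f$ has margin below $\rho/5$ on at most a fraction $\epsilon/8+2\eta\le\epsilon/4$ of it. Apply Fact 2 to the convex hull of $\mathcal H$, which has the same value of $\mathcal R_m$ as $\mathcal H$. □

## 3 A Gate Computed from the Data

Throughout this section $p=2$.

### 3.1 The `SpectralGate` Algorithm

The algorithm in Figure 1 has two phases. The first lowers weights until only $O(k)$ directions have large variance. It cannot be expected to remove these last directions, since their variance may come from good examples. The second phase shrinks the points that are unusually long within those directions.

We write $x_H$ for the orthogonal projection of $x$ onto $H$. Eigenvalues with index above $n$ are taken to be zero.

---

**Input:** a distribution $\mu$ on labeled points of $B_2$, the margin $\gamma$, an integer $k\ge1$.

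1. Set $\lambda=96k\gamma^2$ and $Q=0$. Throughout, $w(x)=\exp(-x^TQx)$.
2. Let $s_1\ge s_2\ge\cdots$ be the eigenvalues of $\Sigma=\mathbf E_\mu[w\,xx^T]$, with orthonormal eigenvectors $e_1,e_2,\dots$.
3. If $s_{4k}>\lambda$, set $M=\sum_{j\le4k}e_je_j^T/s_j$, replace $Q$ by $Q+\lambda M$, and go to step 2.
4. Let $H$ be the span of the first $\min(4k,n)$ eigenvectors. For a positive definite operator $C$ on $H$, define
$$r_C(x)=\min\left\{1,\sqrt{\frac{16k}{x_H^TC^{-1}x_H}}\right\},\qquad \mathcal T(C)=\lambda I+\mathbf E_\mu[w\,r_C^2\,x_Hx_H^T],$$
with $r_C(x)=1$ when $x_H=0$.
5. Start from $C=(1+\lambda)I$. Until $\mathcal T(C)\succeq C/2$, replace $C$ by $\mathcal T(C)$.
6. Return $g(x)=w(x)\,r_C(x)$.

**Fig. 1.** The `SpectralGate` algorithm.

---

### 3.2 Proof of Correctness

All expectations in this subsection are under $\mu$.

**Theorem 1.** *`SpectralGate` halts in polynomial time on every input. Suppose that every good example satisfies $y(u\cdot x)\ge\gamma$, that $\beta:=\mu(\mathrm{bad})\le1/(25000k)$, and that some subspace $U$ of dimension at most $k$ satisfies*
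$$\mathbf E[\mathbf 1_{\rm good}(v\cdot x)^2]\le8k\gamma^2\|v\|_2^2\qquad\text{for all }v\perp U.\tag{2}$$
*Then the returned gate has $u\cdot z_g\ge\gamma/4$.*

We prove one lemma for each phase.

**Lemma 2.** *On every input, step 3 makes at most $1/(2k\lambda)$ updates, and the final $Q$ has trace at most $2/\lambda$. If (2) holds, the final weights satisfy $\mathbf E[w\mathbf 1_{\rm good}]\ge1-2\beta$.*

*Proof.* Consider one update, and put $\ell(x)=x^TMx$. Then $\mathbf E[w\ell]=\operatorname{tr}(M\Sigma)=4k$ and $0\le\lambda\ell\le1$. Since $t/2\le1-e^{-t}\le t$ on $[0,1]$, the weight of a point drops by an amount between $\lambda w\ell/2$ and $\lambda w\ell$. Thus $\mathbf E[w]$ drops by at least $2k\lambda$, while $\operatorname{tr}Q$ grows by at most $4k$. This proves the first sentence.

Now assume (2). On the space $E=\mathrm{span}(e_1,\dots,e_{4k})$, consider the operator
$$G=M^{1/2}\,\mathbf E[w\mathbf 1_{\rm good}xx^T]\,M^{1/2}.$$
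We have $G\preceq M^{1/2}\Sigma M^{1/2}=I_E$. The vectors $a\in E$ with $M^{1/2}a\perp U$ form a subspace of codimension at most $k$ in $E$. For a unit vector $a$ in this subspace, (2) and $w\le1$ give
$$a^TGa\le8k\gamma^2\|M^{1/2}a\|_2^2\le8k\gamma^2/\lambda=1/12.$$
Extending an orthonormal basis of this subspace to one of $E$, we obtain
$$\mathbf E[w\ell\mathbf 1_{\rm good}]=\operatorname{tr}G\le k+\frac{4k}{12}=\frac{4k}3,\qquad\text{and hence}\qquad \mathbf E[w\ell\mathbf 1_{\rm bad}]\ge\frac{8k}3.$$
So in this update the good examples lose weight at most $4k\lambda/3$, and the bad examples lose at least $4k\lambda/3$. Over all updates the bad examples can lose only $\beta$. The good examples start with weight $1-\beta$ and therefore keep at least $1-2\beta$. □

**Lemma 3.** *On every input, step 5 makes at most $4k\log_2(1+1/\lambda)$ updates, and the final $C$ satisfies $C\succeq\lambda I$. Put $r=r_C$, $C'=\mathcal T(C)$ and $\tilde x=r(x)x_H$. Then*
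$$\tilde x^T(C')^{-1}\tilde x\le32k\quad\text{for all }x,\qquad\text{and}\qquad\mathbf E[w\mathbf 1_{r<1}]\le1/4.$$

*Proof.* If $C_1\preceq C_2$, then $r_{C_1}\le r_{C_2}$ pointwise, so $\mathcal T(C_1)\preceq\mathcal T(C_2)$. Also $\lambda I\preceq\mathcal T(C)\preceq(1+\lambda)I$ for every $C$. The iterates therefore decrease and stay above $\lambda I$.

Whenever an update is made, $C^{-1/2}\mathcal T(C)C^{-1/2}$ has all eigenvalues at most 1 and one below $1/2$. The determinant of $C$ thus falls by a factor of at least 2, which bounds the number of updates.

By the definition of $r$, we have $\tilde x^TC^{-1}\tilde x\le16k$, with equality when $r<1$. The first inequality follows because $C'\succeq C/2$. The second follows from
$$16k\,\mathbf E[w\mathbf 1_{r<1}]\le\mathbf E[w\,\tilde x^TC^{-1}\tilde x]=\operatorname{tr}\big(C^{-1}(C'-\lambda I)\big)\le\dim H\le4k,$$
where we used $C'\preceq C$. □

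**Proof of Theorem 1:** Lemmas 2 and 3 give the running time. Define
$$\phi(x)=r(x)(u\cdot x),\qquad S=\mathbf E[w|\phi|].$$
Every good example with $r=1$ has $|\phi|\ge\gamma$. The two lemmas therefore give
$$S\ge\gamma(1-2\beta-1/4)\ge\gamma/2.\tag{3}$$

We show that the bad examples contribute only a small part of $S$. To do so we split $\phi$ into a part bounded pointwise by $O(kS)$ and a part of small variance. Let $b\in H$ minimize
$$J(b)=\mathbf E[w(\phi-b\cdot\tilde x)^2]+\lambda\|b\|_2^2.$$
The normal equations give $b=(C')^{-1}\mathbf E[w\phi\,\tilde x]$. By Lemma 3 and Cauchy–Schwarz, $|\tilde x_1^T(C')^{-1}\tilde x_2|\le32k$ for any two points $x_1,x_2$. Hence
$$|b\cdot\tilde x|\le32kS\qquad\text{for all }x.\tag{4}$$

When the first phase ends, $\mathbf E[w(v\cdot x)^2]\le\lambda\|v\|_2^2$ for all $v\perp H$. Since $\phi-u_H\cdot\tilde x=r\,(u-u_H)\cdot x$ and $r\le1$, we get
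$$\mathbf E[w(\phi-b\cdot\tilde x)^2]\le J(b)\le J(u_H)\le\lambda\|u-u_H\|_2^2+\lambda\|u_H\|_2^2=\lambda.\tag{5}$$

Combining (4) and (5) with Cauchy–Schwarz yields
$$\mathbf E[w|\phi|\mathbf 1_{\rm bad}]\le32k\beta S+\sqrt{\beta\lambda}\le\frac S8+\frac\gamma{16}.$$
The last step uses $\beta\lambda\le96\gamma^2/25000\le\gamma^2/256$. On good examples $y\phi=|\phi|$, so by (3),
$$u\cdot z_g=\mathbf E[wy\phi]\ge S-2\,\mathbf E[w|\phi|\mathbf 1_{\rm bad}]\ge\frac{3S}4-\frac\gamma8\ge\frac\gamma4.\qquad\square$$

### 3.3 The Complete Algorithm

Draw $m$ examples and run `SmoothBoost` with $\kappa=\epsilon/8$ and $\rho=\gamma/4$. On each call, run `SpectralGate` for $k=1,\dots,2\lceil1/\gamma\rceil$, and return $h_g$ for the gate with the largest $\|z_g\|_2$.

**Theorem 2.** *Let $p=2$, and let $\mathcal D$ be any distribution on $B_2$ on which the target has margin $\gamma$. Suppose the malicious noise rate is at most*
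$$\eta=10^{-6}\,\epsilon/d^*.$$
*Then the algorithm above, which is not given $d^*$, outputs a hypothesis of error at most $\epsilon$ with probability at least $1-\delta$. It uses $\tilde O(\epsilon^{-1}\gamma^{-6}+\epsilon^{-2}\gamma^{-4})$ examples and runs in time $\mathrm{poly}(n,1/\gamma,1/\epsilon,\log(1/\delta))$.*

*Proof.* Put $d=d^*$ and $k=2d$, and let $V$ be as in Definition 1. Since $d\le\lceil1/\gamma\rceil$, the algorithm tries this value of $k$. With probability at least $1-\delta/3$, at most $2\eta m$ examples are bad, and then (1) gives $\mu(\text{bad})\le1/(25000k)$. We next verify (2) for every distribution $\mu$ that `SmoothBoost` presents.

Suppose (a) holds. Let $\widehat\Sigma$ be the second moment matrix of the clean sample before replacement. The quantity $\|\widehat\Sigma-\mathbf E_{\mathcal D}[xx^T]\|_F$ has expectation at most $1/\sqrt m$, and changing one example changes it by at most $2/m$. By McDiarmid's inequality, our sample size makes it at most $\epsilon\gamma^2$ with probability at least $1-\delta/3$. On this event, every unit $v\perp V$ satisfies
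$$\mathbf E_\mu[\mathbf 1_{\rm good}(v\cdot x)^2]\le\frac8\epsilon\,v^T\widehat\Sigma v\le16d\gamma^2=8k\gamma^2.$$
So (2) holds with $U=V$.

Suppose (b) holds. The matrix $\mathbf E_\mu[\mathbf 1_{\rm good}(x-x_V)(x-x_V)^T]$ has trace at most $d^2\gamma^2$, so its $(d+1)$st eigenvalue is at most $d\gamma^2$. Then (2) holds when $U$ is spanned by $V$ and the top $d$ eigenvectors of this matrix.

By Theorem 1 and Observation 1, every call returns a hypothesis with correlation at least $\gamma/4$. Appendix A shows that these hypotheses lie in a fixed class with $\mathcal R_m=O(\gamma^{-2}/\sqrt m)$. Lemma 1 completes the proof. □

The conditions in Definition 1 are unchanged if $x$ and $\gamma$ are scaled together. Thus $d^*$ depends only on the distribution and the geometric margin $\xi/\|u\|_2$; the radius $R$ affects only the time and sample size. Since $B_p\subseteq\sqrt n\,B_2$ and $\|u\|_2\le\|u\|_q$, Theorem 2 also gives a polynomial-time algorithm for data bounded in any $p$-norm with $2\le p\le\infty$.

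## 4 Random Gates for Every Finite $p$

We now give gates that work for every distribution. Fix $2\le p<\infty$ and an odd positive integer $K\le\gamma^{-1/2}$. If we knew $u$, we could use a gate $W(u\cdot x)$ that suppresses points with $|u\cdot x|\gg1/K$. We show that a random gate, drawn without looking at the data, keeps part of the resulting correlation.

### 4.1 The `RandomGate` Algorithm

For $\zeta\in\mathbb C$, define vectors $x(\zeta),u(\zeta)\in\mathbb C^n$ by
$$x(\zeta)_l=\mathrm{sign}(x_l)|x_l|^{p\zeta/2},\qquad u(\zeta)_l=\mathrm{sign}(u_l)|u_l|^{q(1-\zeta/2)},$$
with zero coordinates remaining zero. Dot products of complex vectors are bilinear, without conjugation. Put $\theta=2/p$. For $x\in B_p$:

- $x(\theta)=x$ and $u(\theta)=u$;
- if $\operatorname{Re}\zeta=0$, then $\|x(\zeta)\|_\infty\le1$ and $\|u(\zeta)\|_1=1$;
- if $\operatorname{Re}\zeta=1$, then $\|x(\zeta)\|_2\le1$ and $\|u(\zeta)\|_2=1$.

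For $p>2$, let $P_\theta$ be the probability distribution on $\mathbb R$ with density
$$\frac{\sin\pi\theta}{2\theta(\cosh\pi t+\cos\pi\theta)}.$$
For $p=2$, let $P_\theta$ be the point mass at $0$. The next fact is Hirschman's form of the three lines lemma [9, Lemma 1.3.8] followed by Jensen's inequality. It is trivial when $\theta=1$.

**Fact 3.** *If $F$ is entire and bounded on the strip $0\le\operatorname{Re}\zeta\le1$, then*
$$|F(\theta)|\le\Big(\sup_{t\in\mathbb R}|F(it)|\Big)^{1-\theta}\Big(\mathbf E_{t\sim P_\theta}|F(1+it)|\Big)^\theta.$$

---

**Input:** $p$ and $K$.

1. Draw $t$ from $P_\theta$. Let $\psi_t(x)=(\operatorname{Re}x(1+it),\operatorname{Im}x(1+it))\in\mathbb R^{2n}$.
2. Draw $j$ uniformly from $\{0,\dots,2K-1\}$.
3. Draw independent standard Gaussian vectors $G_1,\dots,G_j\in\mathbb R^{2n}$.
4. Return $g(x)=\prod_{s=1}^j\big(\|\psi_t(x)\|_2\,\mathrm{sign}(G_s\cdot\psi_t(x))\big)$.

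**Fig. 2.** The `RandomGate` algorithm.

---

### 4.2 Proof of Correctness

**Theorem 3.** *Suppose that every good example satisfies $y(u\cdot x)\ge\gamma$ and that $\beta:=\mu(\mathrm{bad})\le K\gamma/20$. Let $\rho=6^{-pK}\gamma/8$. Then either the constant gate has $\|z_1\|_p\ge\rho$, or `RandomGate` returns a gate with $\|z_g\|_p\ge\rho$ with probability at least $3\rho^2$.*

The first lemma supplies the function $W$.

**Lemma 4.** *There is a polynomial $W(s)=\sum_{j<2K}c_js^j$ with $\sum_j|c_j|\le6^K$ such that, for $s\in[-1,1]$,*
$$W(s)\ge0,\qquad |s|W(s)\le1/K,\qquad W(s)\ge2/5\ \text{ whenever }|s|\le1/K.$$

*Proof.* Let $W(s)=(T_K(s)/(Ks))^2$, where $T_K$ is the Chebyshev polynomial. This is a polynomial because $K$ is odd. The recurrence $T_{j+1}=2sT_j-T_{j-1}$ bounds the sum of the absolute coefficients of $T_K$ by $(1+\sqrt2)^K$, and $(1+\sqrt2)^2<6$.

On $[-1,1]$ we have $|T_K(s)|=|\sin(K\arcsin s)|\le\min\{1,K|s|\}$, which gives $|s|W(s)\le1/K$. If $|s|\le1/K$, then $K\arcsin|s|\le\pi/2$. Hence $|T_K(s)|\ge(2/\pi)K|s|$ and $W(s)\ge4/\pi^2>2/5$. □

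Define
$$F(\zeta)=\mathbf E_\mu\big[y\,(u\cdot x)\,W\big(u(\zeta)\cdot x(\zeta)\big)\big].$$
This is a finite linear combination of functions $e^{c\zeta}$ with $c$ real, so Fact 3 applies to it.

**Lemma 5.** $\ \mathbf E_{t\sim P_\theta}|F(1+it)|\le27^K\big(\mathbf E_g\|z_g\|_p^2\big)^{1/2}$.

*Proof.* Fix $t$, and let $a=(u(1+it),\,i\,u(1+it))\in\mathbb C^{2n}$. Then $\|a\|_2^2=2$ and $a\cdot\psi_t(x)=u(1+it)\cdot x(1+it)$. For a real vector $\psi$ and a standard Gaussian vector $G$,
$$\psi=\sqrt{\pi/2}\ \mathbf E\big[G\,\|\psi\|_2\,\mathrm{sign}(G\cdot\psi)\big].$$
Fix $j$ as well, and put $\alpha=\prod_{s\le j}\sqrt{\pi/2}\,(a\cdot G_s)$. By independence,
$$(a\cdot\psi_t(x))^j=\mathbf E[\alpha\,g(x)\mid t,j],\qquad\mathbf E[|\alpha|^2\mid t,j]=\pi^j.$$
Cauchy–Schwarz and Hölder's inequality now give
$$\Big|\mathbf E_\mu\big[y(u\cdot x)(a\cdot\psi_t(x))^j\big]\Big|=\big|\mathbf E[\alpha\,(u\cdot z_g)\mid t,j]\big|\le\pi^{j/2}\,\mathbf E\big[\|z_g\|_p^2\mid t,j\big]^{1/2}.$$
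Since $j$ is uniform on $2K$ values, the right side is at most $\pi^K\sqrt{2K}\,\mathbf E[\|z_g\|_p^2\mid t]^{1/2}$. Multiply by $|c_j|$, sum over $j$, and average over $t$ using Jensen's inequality. The lemma follows because $(6\pi)^K\sqrt{2K}\le(6\pi\sqrt2)^K\le27^K$. □

**Proof of Theorem 3:** Assume $\|z_1\|_p<\rho$. Then $\mathbf E_\mu[y(u\cdot x)]\le\gamma/10$. The difference $|u\cdot x|-y(u\cdot x)$ is zero on good examples and at most 2 on bad ones, so
$$\mathbf E_\mu|u\cdot x|\le\gamma/10+2\beta\le K\gamma/5.\tag{6}$$
By Markov's inequality, $|u\cdot x|>1/K$ with probability at most $K^2\gamma/5\le1/5$. Also $\beta\le1/20$. The good examples with $|u\cdot x|\le1/K$ therefore have weight at least $3/4$, and Lemma 4 gives
$$F(\theta)\ge\frac34\cdot\frac25\,\gamma-\frac\beta K\ge\frac\gamma4.$$

On the line $\operatorname{Re}\zeta=0$ we have $|u(\zeta)\cdot x(\zeta)|\le1$. By (6),
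$$|F(it)|\le6^KK\gamma/5\le12^K\gamma/4.$$
Since $(1-\theta)/\theta=p/2-1$, Fact 3 yields
$$\mathbf E_t|F(1+it)|\ge12^{-K(p/2-1)}\gamma/4.$$
Lemma 5 then gives
$$\big(\mathbf E_g\|z_g\|_p^2\big)^{1/2}\ge27^{-pK/2}\gamma/4\ge2\rho.$$
Finally, $\|z_g\|_p\le1$ for every gate, so $4\rho^2\le\rho^2+\Pr[\|z_g\|_p\ge\rho]$. □

### 4.3 The Complete Algorithm

Let $\rho$ be as in Theorem 3, and put $T=\lceil96/(\epsilon\rho^2)\rceil$. Draw $m$ examples and run `SmoothBoost` with $\kappa=\epsilon/8$. On each call, draw $\lceil\rho^{-2}\ln(3T/\delta)\rceil$ fresh random gates and add the constant gate. Return $h_g$ for the gate with the largest $\|z_g\|_p$.

**Theorem 4.** *Let $2\le p<\infty$, let $K\le\gamma^{-1/2}$ be odd, and let $\mathcal D$ be any distribution on $B_p$ on which the target has margin $\gamma$. Suppose the malicious noise rate is at most*
$$\eta=K\epsilon\gamma/320.$$
*Then the algorithm above outputs a hypothesis of error at most $\epsilon$ with probability at least $1-\delta$. It uses $2^{O(pK)}\tilde O(1/(\epsilon\gamma^2))$ examples and runs in time $2^{O(pK)}\mathrm{poly}(n,1/\gamma,1/\epsilon,\log(1/\delta))$.*

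*In particular, for fixed $p$ and $\nu>0$, rate $\Omega(\epsilon\gamma\log(1/\gamma))$ can be tolerated in polynomial time with $\tilde O(1/(\epsilon\gamma^{2+\nu}))$ examples.*

*Proof.* With probability at least $1-\delta/3$, at most $2\eta m$ examples are bad, and then (1) gives $\mu(\text{bad})\le K\gamma/20$. The gates for each call are independent of the distribution presented in that call. By Theorem 3, a call fails to achieve correlation $\rho$ with probability at most $\delta/(3T)$. By Fact 1, at most $T$ successful calls are needed.

The gates for all $T$ calls form a list of size $N=O(T\rho^{-2}\log(T/\delta))$ that is independent of the sample. Condition on this list. Appendix A shows that the resulting hypothesis class has $\mathcal R_m\le(\sqrt p+\sqrt{2\ln N})/\sqrt m$, and Lemma 1 applies.

For the last statement, take $K$ to be the largest odd integer not exceeding $\max\{1,c\log(1/\gamma)\}$, where $c=c(p,\nu)>0$ is sufficiently small. □

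## 5 Comparison with Earlier Algorithms

**The rate in Theorem 2.** Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\mathbf E_{\mathcal D}[xx^T]$. Condition (a) holds for some $V$ exactly when $\lambda_{d+1}\le\epsilon d\gamma^2$. Three special cases of Definition 1 are
$$d^*\le\lceil1/\gamma\rceil,\qquad d^*\le n,\qquad d^*\le\lceil\lambda_1/(\epsilon\gamma^2)\rceil.$$
The first gives the rate of [16]. The second gives, up to logarithms, the rate of the Kearns–Li transformation [11], which repeatedly draws samples small enough to have a chance of being entirely clean. The third is the kind of bound obtained from spectral filtering [4, 5, 12], which needs small variance in every direction.

Theorem 2 can beat all three by a polynomial factor. Suppose $|x_j|=O(j^{-a})$ for a fixed $a>1/2$. Every point is within distance $O(d^{1/2-a})$ of the span of the first $d$ coordinates. By (b), every distribution on this domain allows rate
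$$\Omega\big(\epsilon\,\gamma^{2/(2a+1)}\big),$$
although $n$ may be arbitrarily large and $\lambda_1$ may be constant. As another example, suppose all but $k$ eigenvalues are $O(1/n)$. By (a), the rate is $\Omega(\epsilon\min\{1/k,\epsilon n\gamma^2\})$, however large the first $k$ eigenvalues are.

In general, let $d=1/(K\gamma)$ be an integer. Theorem 2 improves on $\epsilon\gamma$ by a factor $\Omega(K)$ unless $\lambda_{d+1}>\epsilon/(K^2d)$. Every distribution on $B_2$ has $\lambda_{d+1}\le1/d$. So the gain is lost only when this one eigenvalue is within a factor $K^2/\epsilon$ of its largest possible value.

**The rate in Theorem 4.** For $p=2$, Theorem 4 replaces the factor $\sqrt{\log(1/\gamma)}$ of [2, 13] by $\log(1/\gamma)$. This is consistent with the polylogarithmic limit for kernel methods proved by Daniely, Linial and Shalev-Shwartz [3]. The main new case is $2<p<\infty$, where the best polynomial-time rate we know of is the $\Omega(\epsilon\gamma)$ of [16]. Diakonikolas, Kane and Manurangsi [6] treat these norms for proper agnostic learning, in time exponential in $1/\gamma^2$.

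**Sources of the techniques.** The first phase of `SpectralGate` is a filter in the style of [4, 12], with scores normalized so that $k$ directions may have arbitrary clean variance. The second phase is a regularized version of Maronna's scatter estimator [14]. It is related to the outlier removal of Dunagan and Vempala [8] and to the use of Forster's transform in [7]. What joins the two phases is the decomposition (4)–(5). The parameter $d^*$ resembles the margin-adapted dimension of Sabato, Srebro and Tishby [15], which governs sample complexity and compares $d\gamma^2$ with the whole tail $\sum_{j>d}\lambda_j$ rather than with one eigenvalue.

Polynomial approximation was applied to margin halfspaces in [2, 17]. Random halfspaces appear in the weak learner of [13], and products of random features in [10]. The families $x(\zeta)$ and $u(\zeta)$ come from the proof of the Riesz–Thorin theorem, and complex interpolation has been used algorithmically in [1].

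## 6 Conclusions and Further Work

The rate $\epsilon\gamma$ can be improved by a logarithmic factor for every fixed finite $p\ge2$, and in the Euclidean case by a polynomial factor outside a specific range of spectra. We have not obtained a polynomial improvement in the worst case. For fixed $\epsilon$, an isotropic distribution on the unit sphere in dimension about $1/\gamma$ has $d^*=\Theta(1/\gamma)$, and Theorem 2 gains nothing there. We also have not improved the worst-case rate for $p=\infty$. Finally, our hypotheses are not halfspaces, and Theorem 2 uses more examples than the $\tilde O(1/(\epsilon\gamma)^2)$ of [16]. Can rate $\epsilon/d^*$ be reached with that sample size?

## A Complexity of the Hypothesis Classes

**The class for Theorem 2.** Put $\chi(s)=\min\{1,s^{-1/2}\}$. Every hypothesis returned in Section 3.3 has the form
$$e^{-x^TQx}\,\chi(x^TAx)\,(v\cdot x),$$
where $\|v\|_2\le1$ and $A$ is $C^{-1}/(16k)$, extended by zero on $H^\perp$. Both $Q$ and $A$ are positive semidefinite. Lemmas 2 and 3 give $\operatorname{tr}Q\le2/\lambda$ and $\operatorname{tr}A\le1/(4\lambda)$, so both have Frobenius norm at most $\gamma^{-2}$.

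A quadratic form is a linear function of $xx^T$, and $\|xx^T\|_F\le1$. The quadratic forms in question therefore have $\mathcal R_m\le\gamma^{-2}/\sqrt m$, and the functions $v\cdot x$ have $\mathcal R_m\le1/\sqrt m$. The maps $e^{-s}$ and $\chi$ are bounded and 1-Lipschitz on $[0,\infty)$. By the contraction principle, each of the three factors ranges over a $[-1,1]$-valued class with $\mathcal R_m=O(\gamma^{-2}/\sqrt m)$.

For products, write $ab=((a+b)^2-(a-b)^2)/4$ and note that squaring is 4-Lipschitz on $[-2,2]$. Applying contraction to each of the two multiplications gives $\mathcal R_m=O(\gamma^{-2}/\sqrt m)$ for the whole class.

**The class for Theorem 4.** Fix points $x^1,\dots,x^m\in B_p$ and a gate $g$, and let
$$Z_g=\sup_{\|v\|_q\le1}\Big|\frac1m\sum_js_jg(x^j)(v\cdot x^j)\Big|=\frac1m\Big\|\sum_js_jg(x^j)x^j\Big\|_p.$$
Khintchine's inequality in each coordinate, followed by the triangle inequality for the $p/2$-norm, gives
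$$\mathbf EZ_g\le\frac{\sqrt p}m\Big(\sum_l\Big(\sum_j|x^j_l|^2\Big)^{p/2}\Big)^{1/p}\le\frac{\sqrt p}m\Big(\sum_j\|x^j\|_p^2\Big)^{1/2}\le\sqrt{\frac pm}.$$
Changing one sign changes $Z_g$ by at most $2/m$, so $Z_g-\mathbf EZ_g$ is subgaussian with variance proxy $1/m$. For a list of $N$ gates it follows that
$$\mathbf E\max_gZ_g\le\frac{\sqrt p+\sqrt{2\ln N}}{\sqrt m}.\qquad\blacksquare$$
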